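# A Short Proof of Error Control for Sequential Testing with Unsupervised Model Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Stamtelis and Koutsopoulos recently gave non-asymptotic error guarantees for a sequential test that monitors the clipped errors of an unsupervised model. Their argument quotes the empirical Bernstein inequality, whose classical proofs combine a concentration bound for the mean with a second one for the variance. We prove the guarantees from scratch and use neither bound. A second-order estimate of the logarithm shows that a wrong decision forces one explicit polynomial to become large, and the product rule shows that this is unlikely. The proof also improves the thresholds: $\ln(3/\alpha)$ becomes $\ln(1/\alpha)$, and $12C^2$ becomes $4C^2$. The same estimate of the logarithm recovers the martingale version of the guarantees with its original constants.

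## 1 Introduction

Stamtelis and Koutsopoulos [1] study Sequential Hypothesis Testing (SHT) when training data exist only for the null hypothesis. Their test, CUREB-SHT, compares a running average of bounded scores with two thresholds built from the sample variance. Their main result, stated as Theorems 2 and 3 of [1], is that these thresholds keep the False Positive (FP) and False Negative (FN) probabilities below prescribed levels.

All the difficulty of that result lies in the empirical Bernstein inequality, which [1] states without proof. The obstacle is that the right parameter for a Chernoff-type argument depends on the observed variance, whereas Markov's inequality needs it fixed in advance.

We remove this obstacle by increasing the parameter continuously from zero and stopping it once the evidence is large enough. The whole proof consists of two short lemmas, and its only probabilistic tools are independence and Markov's inequality. It involves no true variance, moment generating function or union bound.

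So that every error guarantee of [1] is covered, we also prove its martingale extension (Theorem 6 and Corollary 1 there) and its Change Point Detection (CPD) bounds (Theorems 4 and 5 there). The CPD arguments are standard, and we claim no novelty for them.

## 2 Literature Review

**Empirical Bernstein Bounds.** The inequality quoted in [1] is due to Audibert, Munos and Szepesvári [2], and was applied to stopping rules in [3]. Its proof uses Bernstein-type bounds for both the observations and their squared deviations, takes a union bound, and eliminates the true variance through a quadratic inequality. Maurer and Pontil [4] follow the same plan, controlling the sample variance by a concentration theorem for self-bounding functions. The coefficients of the range term in [2] and [4] are $3$ and $7/3$. Ours is $1$.

**Testing by Betting.** The polynomial we use is the wealth of a gambler who stakes a constant fraction $\lambda$ on each observation [5]. Quadratic lower bounds on its logarithm are well known [6], and our Lemma 1 is a bound of this kind, expanded about the sample mean. Empirical Bernstein inequalities are derived from the wealth in [7, 8]. Those results are uniform in time, and they pay for choosing $\lambda$ in hindsight with a regret term that grows with the sample size.

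**Optimizing the Bet in Hindsight.** Wang and Zhao [9] and Gaffke [10] conjectured that this choice costs nothing for a fixed number of independent observations. Ming, Ramdas, Shen, Wang and Waudby-Smith [11] proved the conjecture, and theirs is the closest work to ours. They dominate the wealth by normalized elementary symmetric polynomials, show that these form a demi-supermartingale, and extend Ville's inequality to such sequences.

The statement of our Lemma 2 is theirs. So is the idea of exploiting here that "not yet stopped" is a decreasing event, which comes from demimartingale theory [12]. Our contribution is to stop in $\lambda$ itself, which replaces the symmetric polynomials by one derivative. This works even though, as [11] notes, the wealth is generally not a supermartingale in $\lambda$. We are not aware of an earlier statement of this proof or of the constants in Theorem 1.

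**Dependent Data and Change Detection.** For martingales, a union bound over a geometric grid of bets is a standard device [13, 14], and we use it in Appendix B. Our run length argument is the usual one for the Shiryaev–Roberts statistic; see [15].

## 3 Proposed Methods

**SHT Problem.** We keep the setting of [1]. The clipped model errors $e_\tau$ lie in $[-C,C]$. Under $H_0$ they have known mean $\mu_N$ and variance $\sigma_N^2$. Define

$$
\phi_\tau=(e_\tau-\mu_N)^2-\sigma_N^2,\qquad f_t=\frac1t\sum_{\tau=1}^t\phi_\tau,\qquad \hat\sigma_t^2=\frac1t\sum_{\tau=1}^t(\phi_\tau-f_t)^2 .
$$

The scores $\phi_\tau$ lie in $[-\sigma_N^2,\,4C^2-\sigma_N^2]$. They have mean $0$ under $H_0$ and mean $\Delta_A$ under $H_1$.

**Assumption 1.** *Under each hypothesis, the errors $e_\tau$ are i.i.d.*

Both error guarantees follow from one inequality.

**Theorem 1.** *Let $B>0$, and let $X_1,\dots,X_t\in[0,B]$ be independent with $\mathbb E X_\tau\le\mu$ for every $\tau$. Write $\bar X$ for their average and $\hat\sigma^2=\frac1t\sum_\tau(X_\tau-\bar X)^2$. For every $L>0$,*

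$$
\mathbb P\left(\bar X-\mu\ \ge\ \hat\sigma\sqrt{\frac{2L}{t}}+\frac{BL}{t}\right)\le e^{-L}.
$$

The theorems of this section are proved in Appendix A.

**Two-Sided Sequential Decision Rules.** Fix $\alpha,\beta\in(0,1)$ and a margin $\Delta_{\rm target}>0$. CUREB-SHT declares $H_1$ when $f_t\ge\gamma_t$ and $H_0$ when $f_t\le\xi_t$, where

$$
\gamma_t=\hat\sigma_t\sqrt{\frac{2\ln(3/\alpha)}{t}}+\frac{12C^2\ln(3/\alpha)}{t},
$$

$$
\xi_t=\Delta_{\rm target}-\hat\sigma_t\sqrt{\frac{2\ln(3/\beta)}{t}}-\frac{12C^2\ln(3/\beta)}{t}.
$$

**Theorem 2** (Theorems 2 and 3 of [1], strengthened). *Suppose that Assumption 1 holds and $\Delta_A\ge\Delta_{\rm target}$. For every $t\ge1$,*

$$
\mathbb P(f_t\ge\gamma_t\mid H_0)\le\alpha,\qquad \mathbb P(f_t\le\xi_t\mid H_1)\le\beta .
$$

*Both bounds remain true when $\gamma_t$ is lowered to $r_t(\alpha)$ and $\xi_t$ is raised to $\Delta_{\rm target}-r_t(\beta)$, where*

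$$
r_t(\delta)=\hat\sigma_t\sqrt{\frac{2\ln(1/\delta)}{t}}+\frac{4C^2\ln(1/\delta)}{t}.
$$

As in [1, 3], using the levels $6\alpha/(\pi^2t^2)$ and $6\beta/(\pi^2t^2)$ at time $t$ extends the guarantees to the whole horizon.

Neither term in Theorem 1 can be multiplied by a constant $\kappa\in(0,1)$. For the first term, take nondegenerate i.i.d. data with mean $\mu$. By the central limit theorem the failure probability would tend to $\mathbb P(\mathcal N(0,1)\ge\sqrt{2\kappa L})$, which exceeds $e^{-L}$ for large $L$. For the second term, take $X_\tau\in\{0,B\}$ with mean $\mu=B(1-\kappa L/t)$. With probability tending to $e^{-\kappa L}>e^{-L}$ every observation equals $B$, and then $\hat\sigma=0$ and $\bar X-\mu=\kappa BL/t$.

**CPD Extension.** For $c,h>0$, the CUR-CUSUM detector of [1] is

$$
W_0=0,\qquad W_t=\max(0,W_{t-1}+\phi_t-c),\qquad \hat\tau=\inf\{t>0:W_t\ge h\}.
$$

Here the scores need only be adapted to a filtration $(\mathcal F_t)$.

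**Theorem 3** (Theorems 4 and 5 of [1]). *If $\mathbb E[\phi_t\mid\mathcal F_{t-1}]=0$ for all $t$, then $\mathbb E\hat\tau\ge\exp\big(ch/(2C^4)\big)$. If instead $\mathbb E[\phi_t-c\mid\mathcal F_{t-1}]\ge\nu_A>0$ for all $t$ after a change time $\tau^*$, then*

$$
\mathbb E[\hat\tau-\tau^*\mid\hat\tau>\tau^*]\le\frac{h+4C^2-c}{\nu_A}.
$$

## 4 Conclusion

The error control of CUREB-SHT does not require the sample variance to be close to the true variance. The sample variance only selects a bet, and for independent data that selection is free. This gives a short self-contained proof, together with thresholds that are never crossed later than the original ones.

## References

[1] G. Stamtelis and I. Koutsopoulos, "Sequential testing on complex and high dimensional data streams leveraging unsupervised model errors," arXiv:2611.33238, 2026.

[2] J.-Y. Audibert, R. Munos, and C. Szepesvári, "Exploration–exploitation tradeoff using variance estimates in multi-armed bandits," *Theoretical Computer Science*, vol. 410, 2009.

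[3] V. Mnih, C. Szepesvári, and J.-Y. Audibert, "Empirical Bernstein stopping," *ICML*, 2008.

[4] A. Maurer and M. Pontil, "Empirical Bernstein bounds and sample variance penalization," *COLT*, 2009.

[5] I. Waudby-Smith and A. Ramdas, "Estimating means of bounded random variables by betting," *J. R. Stat. Soc. B*, vol. 86, 2024.

[6] X. Fan, I. Grama, and Q. Liu, "Exponential inequalities for martingales with applications," *Electron. J. Probab.*, vol. 20, 2015.

[7] F. Orabona and K.-S. Jun, "Tight concentrations and confidence sequences from the regret of universal portfolio," *IEEE Trans. Inf. Theory*, vol. 70, 2024.

[8] J. J. Ryu, J. Kwon, B. Koppe, and K.-S. Jun, "Improved offline contextual bandits with second-order bounds: Betting and freezing," arXiv:2502.10826, 2025.

[9] W. Wang and L. H. Zhao, "Nonparametric tests for the mean of a non-negative population," *J. Statist. Plann. Inference*, vol. 110, 2003.

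[10] N. Gaffke, "Three test statistics for a nonparametric one-sided hypothesis on the mean of a nonnegative variable," *Math. Methods Statist.*, vol. 14, 2005.

[11] J. Ming, A. Ramdas, Y. Shen, R. Wang, and I. Waudby-Smith, "Combining e-values using demi-supermartingales," arXiv:2603.10329, 2026.

[12] C. M. Newman and A. L. Wright, "Associated random variables and martingale inequalities," *Z. Wahrsch. Verw. Gebiete*, vol. 59, 1982.

[13] X. Fan and S. Wang, "Bernstein type inequalities for self-normalized martingales with applications," arXiv:1803.05150, 2018.

[14] S. R. Howard, A. Ramdas, J. McAuliffe, and J. Sekhon, "Time-uniform, nonparametric, nonasymptotic confidence sequences," *Ann. Statist.*, vol. 49, 2021.

[15] J. Shin, A. Ramdas, and A. Rinaldo, "E-detectors: A nonparametric framework for sequential change detection," arXiv:2203.03532, 2022.

# Supplementary Material

## A Proofs

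### A.1 Mathematical Prerequisites

For $X_1,\dots,X_t\in[0,B]$ and $\mu>0$, define

$$
M(\lambda)=\prod_{\tau=1}^t\big(1+\lambda(X_\tau-\mu)\big),\qquad 0\le\lambda\le1/\mu .
$$

Every factor is nonnegative, and $M(0)=1$. The first lemma is deterministic.

**Lemma 1** (A large deviation makes $M$ large). *Let $L>0$, $s\ge\hat\sigma$ and $b=s\sqrt{t/(2L)}$. If $\bar X-\mu\ge s\sqrt{2L/t}+BL/t$, then*

$$
M\Big(\frac1{b+\mu}\Big)=\prod_{\tau=1}^t\frac{b+X_\tau}{b+\mu}\ \ge\ e^L .
$$

*Proof.* Put $m=b+\bar X>0$. The hypothesis reads $t(\bar X-\mu)\ge(2b+B)L$. Since $\ln y\ge1-1/y$,

$$
t\ln\frac{m}{b+\mu}\ \ge\ \frac{t(\bar X-\mu)}{m}\ \ge\ \frac{(2b+B)L}{m}. \tag{1}
$$

For $x\ge b>0$, every $u$ between $m$ and $x$ is at least $b$, so

$$
\ln\frac xm=\frac{x-m}{m}-\int_m^x\frac{u-m}{mu}\,du\ \ge\ \frac{x-m}{m}-\frac{(x-m)^2}{2bm}.
$$

Sum this over $x=b+X_\tau$. The linear terms cancel, and $t\hat\sigma^2\le2b^2L$, so

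$$
\sum_{\tau=1}^t\ln\frac{b+X_\tau}{m}\ \ge\ -\frac{bL}{m}. \tag{2}
$$

If $b=0$, then every $X_\tau$ equals $m$, and (2) still holds. Adding (1) and (2), the logarithm of the product is at least $(b+B)L/m\ge L$. ∎

**Lemma 2** ($M$ is rarely large). *If the $X_\tau$ are independent with $\mathbb EX_\tau\le\mu$, then $\mathbb P(\max_\lambda M(\lambda)\ge x)\le1/x$ for every $x>1$.*

*Proof.* Let $T$ be the first $\lambda$ with $M(\lambda)=x$, or $T=1/\mu$ if there is none. By continuity, $M(T)=x$ on the event in question. By Markov's inequality it suffices to show $\mathbb EM(T)\le1$.

Let $I(\lambda)$ be the indicator that $M<x$ throughout $[0,\lambda]$. Let $M_\tau$ be the product $M$ with its $\tau$-th factor removed, and let $I_\tau$ be the same indicator for $M_\tau$. By the product rule,

$$
M(T)-1=\int_0^{1/\mu}M'(\lambda)I(\lambda)\,d\lambda=\sum_{\tau=1}^t\int_0^{1/\mu}(X_\tau-\mu)\,M_\tau(\lambda)\,I(\lambda)\,d\lambda .
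$$

If $X_\tau\ge\mu$, then $M\ge M_\tau$ on the whole interval, so $I\le I_\tau$. If $X_\tau<\mu$, both inequalities reverse. In either case $(X_\tau-\mu)I\le(X_\tau-\mu)I_\tau$, and therefore

$$
M(T)-1\ \le\ \sum_{\tau=1}^t(X_\tau-\mu)\int_0^{1/\mu}M_\tau(\lambda)\,I_\tau(\lambda)\,d\lambda .
$$

The $\tau$-th integral is bounded, nonnegative and independent of $X_\tau$. Hence every summand has expectation at most $0$. ∎

### A.2 Proof of Theorem 1

If $\mu=0$, all $X_\tau$ vanish almost surely and the event is null. Otherwise, Lemma 1 with $s=\hat\sigma$ shows that the event implies $\max_\lambda M(\lambda)\ge e^L$. By Lemma 2, this has probability at most $e^{-L}$. ∎

### A.3 Proof of Theorem 2

Apply Theorem 1 with $B=4C^2$ and the following choices.

- Under $H_0$, take $X_\tau=\sigma_N^2+\phi_\tau$, $\mu=\sigma_N^2$ and $L=\ln(1/\alpha)$. Then $\bar X-\mu=f_t$.
- Under $H_1$, take $X_\tau=B-\sigma_N^2-\phi_\tau$, $\mu=B-\sigma_N^2-\Delta_{\rm target}$ and $L=\ln(1/\beta)$. Then $\bar X-\mu=\Delta_{\rm target}-f_t$.

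In both cases $X_\tau\in[0,B]$, $\mathbb EX_\tau\le\mu$ and $\hat\sigma=\hat\sigma_t$. This proves the bounds for the improved thresholds. The original bounds follow because $\gamma_t\ge r_t(\alpha)$ and $\xi_t\le\Delta_{\rm target}-r_t(\beta)$. ∎

This completes the proof of the main result. The remaining sections treat the extensions.

### A.4 Proof of Theorem 3

**Run length.** Put $B=4C^2$ and $\theta=8c/B^2=c/(2C^4)$. We first recall Hoeffding's argument. The conditional cumulant generating function of $\phi_t$ has value and slope $0$ at the origin. Its second derivative is the variance of a law on an interval of length $B$, and so is at most $B^2/4$. Thus

$$
\mathbb E[e^{\theta(\phi_t-c)}\mid\mathcal F_{t-1}]\le e^{\theta^2B^2/8-\theta c}=1 .
$$

Let $U_0=0$ and $U_t=e^{\theta(W_{t-1}+\phi_t-c)}$. Then

$$
\mathbb E[U_t\mid\mathcal F_{t-1}]\le e^{\theta W_{t-1}}=\max(1,U_{t-1})\le U_{t-1}+1 .
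$$

Summing the increments up to $\hat\tau\wedge n$ gives $e^{\theta h}\,\mathbb P(\hat\tau\le n)\le\mathbb EU_{\hat\tau\wedge n}\le\mathbb E\hat\tau$. If $\mathbb E\hat\tau$ is infinite there is nothing to prove. Otherwise let $n\to\infty$.

**Delay.** Since $W_t-W_{t-1}\ge\phi_t-c$, each increment after $\tau^*$ has conditional mean at least $\nu_A$. Also $c<B$, so $0\le W_t\le h+B-c$ for $t\le\hat\tau$. Summing the increments from $\tau^*+1$ to $\hat\tau\wedge n$ gives

$$
\nu_A\,\mathbb E[(\hat\tau\wedge n)-\tau^*\mid\hat\tau>\tau^*]\le h+B-c .
$$

Let $n\to\infty$. ∎

## B Theoretical Guarantees Beyond the I.I.D. Assumption

Lemma 2 can fail for martingale differences [11, Example 3.4]. Lemma 1 still applies, and it is enough to use it at finitely many fixed bets. This replaces the appeals to Freedman's inequality, the predictable variation and the Azuma–Hoeffding inequality in [1].

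### B.1 Martingale Empirical Bernstein Bound

Fix $t\ge1$, $\delta\in(0,1)$ and $\eta>0$. Put $d=\ln(2/\delta)$, $w=\sqrt{2td}$ and

$$
K=\lceil\log_{1+\eta}t\rceil,\quad L_t=d+\ln(K+1),\quad \ell=(1+\eta)L_t,\quad \rho=\sqrt{2\ell w}+\sqrt{2L_t}+\tfrac23L_t .
$$

The constants $c_t,c_t'$ constructed in the proof of Theorem 6 of [1] satisfy exactly $\ln(c_t/\delta)=\ell$ and $c_t'\ln(c_t/\delta)=\rho$.

**Theorem 4.** *Let $Y_1,\dots,Y_t$ be adapted, take values in a fixed interval of length $2R>0$, and satisfy $\mathbb E[Y_\tau\mid\mathcal F_{\tau-1}]\le0$. Write $\bar Y$ for their average and $\hat\sigma^2=\frac1t\sum_\tau(Y_\tau-\bar Y)^2$. Then*

$$
\mathbb P\left(\bar Y\ge\hat\sigma\sqrt{\frac{2\ell}{t}}+\frac{R\rho}{t}\right)\le\frac\delta2 .
$$

### B.2 Proof of the Theorem

Scale so that $R=1$, write the interval as $[-\mu,2-\mu]$, and put $X_\tau=Y_\tau+\mu\in[0,2]$. As before, we may assume $\mu>0$. Successive conditioning gives $\mathbb EM(\lambda)\le1$ for each fixed $\lambda$.

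**Step 1: Rounding the sample variance.** Let

$$
G=\big\{\min\big(t,\lceil(1+\eta)^{k/2}\rceil\big):0\le k\le K\big\},\qquad L=d+\ln|G| .
$$

Then $|G|\le\min(K+1,t)$, and in particular $L\le L_t$. Since $\hat\sigma\le1$, there is a least $k\in\{0,\dots,K\}$ with $(1+\eta)^{k/2}\ge\hat\sigma\sqrt t$. The corresponding $g\in G$ satisfies

$$
\hat\sigma\sqrt t\le g\le\hat\sigma\sqrt{(1+\eta)t}+1 .
$$

By Markov's inequality, outside an event of probability at most $|G|e^{-L}=\delta/2$, we have $M<e^L$ at all the fixed points $1/(\mu+g'/\sqrt{2L})$ with $g'\in G$. Lemma 1 with $s=g/\sqrt t$ and $B=2$ then gives $t\bar Y<g\sqrt{2L}+2L$. Also $t\bar Y\le2t$ always. Hence, with $z=\min(L,t)$,

$$
t\bar Y<\hat\sigma\sqrt{2t\ell}+\sqrt{2L_t}+2z. \tag{3}
$$

**Step 2: Matching the constants.** We claim that $z\le\frac98w$. If $t\le2d$, then $z\le t\le w$. Otherwise $d\le w/2$, and

$$
\ln t\le\tfrac2e\sqrt t\le\tfrac58\sqrt{2t\ln2}\le\tfrac58w,
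$$

because $2/e<0.7358<\frac58\sqrt{2\ln2}$. So $z\le d+\ln t\le\frac98w$ in this case too.

As $z\le L_t\le\ell$, it follows that $(\frac43z)^2\le2\ell w$, and so $2z\le\sqrt{2\ell w}+\frac23L_t$. Substituting in (3) gives $t\bar Y<\hat\sigma\sqrt{2t\ell}+\rho$. ∎

### B.3 Consequence on SHT

For martingale differences with $|Y_\tau|\le R$, apply Theorem 4 to $Y_\tau$ and to $-Y_\tau$. Since $\hat\sigma^2\le\frac1t\sum_\tau Y_\tau^2$, this proves Theorem 6 of [1] for every $\eta>0$, including its two-sided form with total failure probability $\delta$.

Corollary 1 of [1] is the case $R=2C^2$. Under $H_0$, where $\mathbb E[\phi_\tau\mid\mathcal F_{\tau-1}]=0$, take $Y_\tau=\phi_\tau$ and $\delta=\alpha$. Under $H_1$, where $\mathbb E[\phi_\tau\mid\mathcal F_{\tau-1}]\ge\Delta_{\rm target}$, take $Y_\tau=\Delta_{\rm target}-\phi_\tau$ and $\delta=\beta$. The martingale thresholds of [1] therefore have FP and FN probabilities at most $\alpha/2$ and $\beta/2$.
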